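\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\mst}{\mathsf{mst}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\sfo}{\mathsf{sf}}

\title{\textbf{Submodular Monotone Spanning Tree Games:\\An Exact Relaxation and the\\Complexity of Recognition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Submodularity} leads to efficient algorithms for a cooperative cost game, provided that the cost of a coalition can be evaluated. In the \emph{monotone spanning tree game}, every vertex of a network except the root is a player, and a coalition may reach the root through the vertices of other players. Its cost is that of a minimum Steiner tree, which is NP-hard to compute.

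We prove that this game, on a directed or undirected network with nonnegative weights, is submodular if and only if the game defined by the directed cut relaxation is submodular, and that the two games are then equal. Hence, on submodular instances, minimum Steiner trees and the nucleolus can be computed in polynomial time, and the core has an extended formulation of polynomial size. We also prove that recognizing submodular instances is coNP-complete. By a theorem of Koh and Sanit\`a, the same task takes polynomial time in undirected networks when coalitions may use only their own vertices. Finally, if the network may contain vertices that are not players, then recognition is $\Pi_2^p$-complete, and finding a core allocation is NP-hard even on submodular instances.
\end{abstract}

\section{Introduction}

A \emph{cooperative cost game} consists of a set $N$ of players and a function $\nu:2^N\to\R$ with $\nu(\emptyset)=0$, where $\nu(S)$ is what the coalition $S$ would pay on its own. The basic problem is to divide $\nu(N)$ among the players. A division $y\in\R^N$ belongs to the \emph{core} if $y(N)=\nu(N)$ and no coalition is overcharged, that is, $y(S)\le\nu(S)$ for all $S\subseteq N$.

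The game is \emph{submodular} if
\[\nu(A)+\nu(B)\ge\nu(A\cup B)+\nu(A\cap B)\qquad\text{for all }A,B\subseteq N.\qquad(*)\]
In that case a greedy rule produces core allocations \cite{Sh71}, core membership reduces to submodular function minimization \cite{GLS}, and the nucleolus can be found in polynomial time \cite{Ku96}. These facts have prompted efficient characterizations of the submodular instances of coloring and vertex cover games \cite{Ok03}, $b$-matching games \cite{KM20} and flow games \cite{XZF}. However, the three algorithms just mentioned need an oracle for $\nu$. When $\nu(S)$ is the optimum of an NP-hard problem, two questions arise. Does submodularity make the game tractable at all? And how hard is it to recognize?

We answer both questions for the classical games of connecting players to a root $r$ in a weighted network. There are three standard models. In the \emph{spanning tree game} \cite{Bi76}, the vertex set is $N\cup\{r\}$ and a coalition may use only its own vertices and $r$. In the \emph{monotone spanning tree game} \cite{GH81,GM98}, it may also pass through the vertices of other players. In the \emph{Steiner tree game} \cite{Me78}, the network may in addition contain \emph{public} vertices, which belong to no player. In the last two models, the cost of a coalition is the weight of a minimum Steiner tree. Testing core membership and computing the nucleolus are intractable in general, already in the first model \cite{FKFH,FKK}.

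Submodularity of the first model is well understood in undirected networks. Kobayashi and Okamoto \cite{KO14} characterized it for two distinct weights, and expected recognition to be coNP-complete for general weights. Koh and Sanit\`a \cite{KS} showed that it takes polynomial time. Their test looks for forbidden cycles and evaluates polynomially many second differences of $\nu$. For the other two models, we know of no earlier characterization. B\"ohm et al.\ \cite{BBLM} study a related question, namely how well Steiner tree costs can be \emph{approximated} by a submodular function.

\medskip
\noindent
{\bf Our results and techniques.}
Our main result is that, in the monotone spanning tree game, submodularity forces the directed cut relaxation of the Steiner tree problem \cite{Wo84} to be exact. More precisely, the game is submodular if and only if the optimum value of the relaxation is a submodular function of the terminal set, and then the two agree on every coalition. This holds for directed and undirected networks with nonnegative weights. On submodular instances we can therefore compute minimum Steiner trees, test core membership and find the nucleolus in polynomial time. We also obtain a compact linear description of the core, and an extension to Steiner forests.

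In undirected networks the relaxation is known as the bidirected cut relaxation. It is not exact in general (see \cite{BGT24}). The classical conditions for exactness restrict either the terminals, which must be all the vertices \cite{Ed67}, or the graph, which must be series-parallel \cite{Go94}. Our condition concerns only the cost function.

The proof has two steps. In Section~\ref{sec:prices}, we use second differences, the quantities analyzed in \cite{KS}, to split the weight of every arc among the terminals. This gives a lower bound on the relaxation with an explicit remainder term. In Section~\ref{sec:closure}, we apply the bound to the relaxation itself. The remainder confines an optimal fractional solution to a set of vertices on which a spanning tree is optimal. Section~\ref{sec:main} derives the characterization and its consequences.

The first step has a close precedent in database theory. Abo Khamis et al.\ \cite{AKNS} showed that, under so-called simple constraints, maximizing over polymatroids is equivalent to maximizing over coverage functions. Im et al.\ \cite{IMNPS} expressed this maximum by cuts and flows, and Bryant and Tupper \cite[Theorem 12]{BT} proved a related domination result. Conditioning on the terminals one at a time is their technique too, and for $0/1$ demands our lower bound without its remainder is essentially contained in their work. What we add is the remainder, the rounding that it permits, and the application to Steiner tree costs.

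The characterization places the recognition of submodular monotone spanning tree games in coNP. Section~\ref{sec:holes} shows that it is coNP-complete, even in undirected networks. So the complexity that Kobayashi and Okamoto expected for the spanning tree game does occur in its monotone version, and no polynomial time test exists there unless $\mathrm P=\mathrm{NP}$. The reduction starts from exponentially many of the forbidden cycles of \cite{KO14,KS}, and uses Steiner vertices to neutralize exactly those that violate a given system of linear inequalities.

Lastly, Section~\ref{sec:public} shows that it is essential that every vertex other than the root be a player. For Steiner tree games, recognition is $\Pi_2^p$-complete, and finding a core allocation of a submodular instance is NP-hard.

\section{Preliminaries and notation}

A \emph{network} is a digraph $G=(V,E)$ with $V=N\cup\{r\}$ and rational weights $w\ge0$, in which every vertex is reachable from $r$. Arcs entering $r$ are discarded. An undirected graph becomes a network by replacing each edge with two opposite arcs of the same weight. A \emph{tree} is an arborescence rooted at $r$. For $r\in X\subseteq V$, let $\mst(X)$ be the least weight of a tree with vertex set $X$, or $\infty$ if there is none. We abbreviate $S\cup\{v\}$ to $S\cup v$. The monotone spanning tree game is
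\[\st(S):=\min\{\mst(X\cup r):S\subseteq X\subseteq N\}.\]
In a complete graph, adding a large constant $M$ to every weight turns $\st(S)$ into the original $\mst(S\cup r)$ plus $M|S|$. Thus, up to a modular term, the spanning tree game is a special case.

We extend a function $g:2^N\to\R$ to subsets of $V$ by ignoring $r$, and write $g(v\mid S):=g(S\cup v)-g(S)$. If $g$ is nondecreasing and submodular, then
\begin{equation}\label{eq:dim}
g(v\mid A)\ge g(v\mid B)\ge0\qquad\text{for all }A\subseteq B\subseteq V\text{ and }v\in V.
\end{equation}
If $g(\emptyset)=0$, the \emph{Lov\'asz extension} of $g$ at $z\in\R^N_+$ is
\[\hat g(z):=\int_0^\infty g(\{v:z_v>\theta\})\,d\theta=\sum_{i=1}^k z_{t_i}\,g(t_i\mid\{t_1,\dots,t_{i-1}\}),\]
where $t_1,\dots,t_k$ lists the support of $z$ in nonincreasing order of $z$. It is subadditive when $g$ is submodular \cite{Lo83}.

Capacities $x\in\R^E_+$ \emph{support} a demand vector $z\in\R^N_+$ if, for each $t\in N$ separately, they admit an $r$-$t$ flow of value $z_t$. Equivalently, the arcs entering $U$ have total capacity at least $z_t$ whenever $t\in U\subseteq N$. Define
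\[\Lambda(z):=\min\{w\cdot x:x\text{ supports }z\},\qquad \lp(S):=\Lambda(\one_S).\]
Then $\lp(S)$ is the value of the directed cut relaxation for the terminal set $S$. The function $\Lambda$ is subadditive and positively homogeneous, and it is computed by a linear program of polynomial size. Clearly $\lp\le\st$. We will round fractional solutions with the following theorem.

\begin{theorem}[Edmonds \cite{Ed67}]\label{thm:edmonds}
If $x$ supports $\one_N$, then $\mst(V)\le w\cdot x$. A minimum weight spanning tree of a network can be found in polynomial time.
\end{theorem}

Our reductions build submodular functions by means of a special case of Topkis' theorem on partial minimization \cite{To78}.

\begin{lemma}\label{lem:min}
Let $h_0,\dots,h_m$ be submodular functions on a common ground set, such that $h_i-h_j$ is nondecreasing whenever $i<j$. Let $\tau$ be a set function with values in $\{0,\dots,m\}$ and $\tau(A\cup B)=\max\{\tau(A),\tau(B)\}$ for all $A,B$. Then $h(S):=\min_{\tau(S)\le i\le m}h_i(S)$ is submodular.
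\end{lemma}

\begin{proof}
Let the minima for $A$ and $B$ be attained at $i$ and $j$, say with $i\le j$. Then
\[h_j(A\cup B)-h_j(B)\le h_j(A)-h_j(A\cap B)\le h_i(A)-h_i(A\cap B).\]
Since $\tau(A\cup B)\le j$ and $\tau(A\cap B)\le\tau(A)\le i$, we get
\[h(A\cup B)+h(A\cap B)\le h_j(A\cup B)+h_i(A\cap B)\le h(A)+h(B).\qedhere\]
\end{proof}

\section{Personal prices}\label{sec:prices}

The aim of this section is a lower bound on $\Lambda$ in terms of a submodular function. We will need it for both $\st$ and $\lp$, so we isolate the properties that they share.

\begin{definition}
A function $g:2^N\to\R$ is \emph{compatible} with the network if it is nondecreasing, $g(\emptyset)=0$, and $g(v\mid\{u\})\le w(uv)$ for every arc $uv$.
\end{definition}

\begin{lemma}\label{lem:compatible}
The functions $\st$ and $\lp$ are compatible.
\end{lemma}

\begin{proof}
Both are nondecreasing and vanish on $\emptyset$. Let $uv$ be an arc and let $d$ be the distance from $r$ to $u$. Both functions equal $d$ on $\{u\}$, and both are at most $d+w(uv)$ on $\{u,v\}$.
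\end{proof}

Suppose that the terminals arrive one at a time. The next lemma gives each of them a personal price for every arc, so that no terminal can reach the root for less than its marginal cost.

\begin{lemma}\label{lem:prices}
Let $g$ be compatible and submodular. Let $t_1,\dots,t_k$ be distinct players, $S_i:=\{t_1,\dots,t_i\}$ and $S:=S_k$. There exist $w^1,\dots,w^k\in\R^E_+$ such that:
\begin{enumerate}
\item[(a)] every $r$-$t_i$ path has $w^i$-weight at least $g(t_i\mid S_{i-1})$;
\item[(b)] $\sum_{i=1}^k w^i(uv)\le w(uv)-g(v\mid S\cup u)$ for every arc $uv$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the prices as the second differences
\[w^i(uv):=g(t_i\mid S_{i-1}\cup u)-g(t_i\mid S_{i-1}\cup\{u,v\}).\]
They are nonnegative by \eqref{eq:dim}. Applying \eqref{eq:dim} to the second term also gives
\[w^i(uv)\ge g(t_i\mid S_{i-1}\cup u)-g(t_i\mid S_{i-1}\cup v).\]
Along an $r$-$t_i$ path, the right-hand sides add up to
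\[g(t_i\mid S_{i-1})-g(t_i\mid S_{i-1}\cup t_i)=g(t_i\mid S_{i-1}).\]
This proves (a). For (b), fix the arc and sum over the terminals:
\begin{align*}
\sum_{i=1}^k w^i(uv)&=\big(g(S\cup u)-g(\{u\})\big)-\big(g(S\cup\{u,v\})-g(\{u,v\})\big)\\
&=g(v\mid\{u\})-g(v\mid S\cup u).
\end{align*}
By compatibility, the first term is at most $w(uv)$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $g$ be compatible and submodular, let $x$ support $z$, and let $S:=\{t:z_t>0\}$. Then
\[w\cdot x\ \ge\ \hat g(z)+\sum_{uv\in E}x_{uv}\,g(v\mid S\cup u).\]
In particular, $\Lambda(z)\ge\hat g(z)$.
\end{lemma}

\begin{proof}
List $S$ as $t_1,\dots,t_k$ in nonincreasing order of $z$, and take the prices from Lemma~\ref{lem:prices}. The capacities $x$ admit an $r$-$t_i$ flow of value $z_{t_i}$. Decomposing it into paths and cycles, we obtain from (a) that $w^i\cdot x\ge z_{t_i}\,g(t_i\mid S_{i-1})$. Hence $\sum_i w^i\cdot x\ge\hat g(z)$, and (b) gives the inequality. The remainder is nonnegative because $g$ is nondecreasing.
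\end{proof}

\section{Closures}\label{sec:closure}

We now turn to rounding. The difficult part of the Steiner tree problem is choosing the Steiner vertices. When $\lp$ is submodular, it is enough to take all the vertices that the relaxation can serve at no extra cost.

\begin{definition}
The \emph{closure} of $S\subseteq N$ is $\bar S:=\{v\in N:\lp(S\cup v)=\lp(S)\}$.
\end{definition}

\begin{lemma}\label{lem:closure}
If $\lp$ is submodular, then $\mst(\bar S\cup r)=\st(S)=\lp(S)$ for all $S\subseteq N$.
\end{lemma}

\begin{proof}
Add the vertices of $\bar S$ to $S$ one by one. By \eqref{eq:dim}, none of them increases $\lp$, so $\lp(\bar S)=\lp(S)$. Let $x$ be an optimal solution for $\lp(\bar S)$. Lemma~\ref{lem:bound}, with $g=\lp$ and $z=\one_{\bar S}$, gives
\[\lp(\bar S)=w\cdot x\ge\lp(\bar S)+\sum_{uv\in E}x_{uv}\,\lp(v\mid\bar S\cup u).\]
All terms of the sum are nonnegative, so all of them vanish.

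Consider an arc $uv$ with $u\in\bar S\cup r$ and $v\in N\setminus\bar S$. By the definition of the closure,
\[\lp(v\mid\bar S\cup u)=\lp(\bar S\cup v)-\lp(S)\ge\lp(S\cup v)-\lp(S)>0.\]
Therefore $x_{uv}=0$. As no capacity leaves $\bar S\cup r$, the restriction of $x$ to the subgraph induced by $\bar S\cup r$ still admits a unit flow from $r$ to each vertex of $\bar S$. Applying Theorem~\ref{thm:edmonds} to this subgraph, we obtain
\[\lp(S)\le\st(S)\le\mst(\bar S\cup r)\le w\cdot x=\lp(S).\qedhere\]
\end{proof}

\section{Characterization of submodularity}\label{sec:main}

The lower bound and the rounding lemma together give our main theorem.

\begin{theorem}\label{thm:main}
For the monotone spanning tree game $\st$ on a network, the following are equivalent:
\begin{enumerate}
\item[(i)] $\st$ is submodular.
\item[(ii)] $\lp$ is submodular.
\item[(iii)] $\Lambda(z)=\widehat{\st}(z)$ for all $z\in\R^N_+$.
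\end{enumerate}
If they hold, then $\st=\lp$. Moreover, there is a polynomial time algorithm which, given any network and any $S\subseteq N$, either returns a minimum Steiner tree for $S$ or correctly reports that $\st$ is not submodular.
\end{theorem}

\begin{proof}
Assume (i). Lemmas~\ref{lem:compatible} and~\ref{lem:bound} give $\Lambda\ge\widehat{\st}$. For the reverse inequality, let $x^\theta$ be the incidence vector of a minimum Steiner tree for $\{v:z_v>\theta\}$, with $x^\theta=0$ when this set is empty. Use the same tree for equal sets. Then $\int_0^\infty x^\theta d\theta$ supports $z$ and has weight $\widehat{\st}(z)$. So (iii) holds.

Assume (iii). Taking $z=\one_S$ shows that $\lp=\st$. For $A,B\subseteq N$, we then have
\[\lp(A\cup B)+\lp(A\cap B)=\widehat{\st}(\one_A+\one_B)=\Lambda(\one_A+\one_B)\le\lp(A)+\lp(B),\]
which is (ii). Finally, (ii) implies $\st=\lp$ by Lemma~\ref{lem:closure}, and hence (i).

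The algorithm finds $\bar S$ by solving at most $|N|+1$ linear programs, and then computes a minimum tree with vertex set $\bar S\cup r$. If such a tree exists and has weight $\lp(S)$, it is optimal for $S$ because $\lp\le\st$. Otherwise (ii) fails by Lemma~\ref{lem:closure}, and so does (i).
\end{proof}

The theorem provides the value oracle needed for submodular function minimization \cite{GLS} and for Kuipers' nucleolus algorithm \cite{Ku96}. Both run in polynomial time given such an oracle.

\begin{corollary}
In a submodular monotone spanning tree game, the nucleolus can be computed in polynomial time. So can a minimizer of $\st(S)-y(S)$, for any rational $y\in\R^N$. This decides core membership and solves the prize-collecting Steiner tree problem.
\end{corollary}

Dual solutions of linear programming games are a classical source of core allocations \cite{Ow75}, but in general they give only part of the core. Here they give all of it.

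\begin{corollary}
Suppose that $\st$ is submodular. A vector $y$ with $y(N)=\mst(V)$ is in the core if and only if there exist $w^t\in\R^E_+$ and $\pi^t\in\R^V$, for $t\in N$, such that
\[\sum_{t\in N}w^t\le w,\qquad \pi^t_v-\pi^t_u\le w^t(uv)\quad(t\in N,\ uv\in E),\qquad y_t\le\pi^t_t-\pi^t_r\quad(t\in N).\]
Thus the core has an extended formulation of size $O(|N|\,|E|)$.
\end{corollary}

\begin{proof}
Suppose that the system is feasible for $y$, and let $T$ be a minimum Steiner tree for $S$. Since $T$ contains an $r$-$t$ path for each $t\in S$, we have $y(S)\le\sum_{t\in S}w^t(T)\le w(T)=\st(S)$.

Conversely, the core of a submodular game is the convex hull of its marginal vectors \cite{Sh71}. These are the vectors given by $y_{t_i}=\st(t_i\mid\{t_1,\dots,t_{i-1}\})$ for some ordering of $N$. Each of them satisfies the system: take the prices from Lemma~\ref{lem:prices}, and let $\pi^t$ be the $w^t$-distance from $r$. As the system is linear, their convex combinations satisfy it too.
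\end{proof}

Condition (iii) lets us pass from trees to forests. In a connected undirected graph with nonnegative weights, let $\sfo(S)$ be the least weight of a subgraph that connects each pair of vertices in $S$. The linear program in the next proof is a form of the relaxation studied in \cite{BGT25}.

\begin{corollary}
If $\sfo$ is submodular on the set of all pairs of vertices, then $\sfo(S)$ can be computed in polynomial time for every $S$.
\end{corollary}

\begin{proof}
Let $\st_q$ and $\Lambda_q$ be our functions for the root $q$. Each $\st_q$ is submodular, because $\st_q(A)=\sfo(\{qv:v\in A\})$. Minimize $\sum_{q\in V}\Lambda_q(z^q)$ over nonnegative vectors $z^q$ and $\zeta^q$, subject to $\sum_q\zeta^q=\one_S$ and to $z^q_v\ge\zeta^q_e$ for every pair $e$ and every $v\in e\setminus\{q\}$. This is a linear program of polynomial size.

Choosing a root in each component of an optimal forest shows that its value is at most $\sfo(S)$. On the other hand, a tree that joins $q$ to $\{v:z^q_v>\theta\}$ connects every pair $e$ with $\zeta^q_e>\theta$. By Theorem~\ref{thm:main} and the subadditivity of $\widehat{\sfo}$, every feasible solution therefore satisfies
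\[\sum_q\Lambda_q(z^q)=\sum_q\widehat{\st}_q(z^q)\ge\sum_q\widehat{\sfo}(\zeta^q)\ge\sfo(S).\qedhere\]
\end{proof}

The games covered by Theorem~\ref{thm:main} form a rich class. Let $\rho$ be any nondecreasing submodular function with $\rho(\emptyset)=0$. Create a vertex for each nonempty subset $B$ of its ground set, an arc of weight $\rho(B)$ from $r$ to $B$, and arcs of weight zero from $B$ to its nonempty proper subsets. In this \emph{subset network}, $\st(S)=\rho(\bigcup_{B\in S}B)$, which is submodular. So every such $\rho$ is the restriction of a submodular monotone spanning tree game on a directed network of exponential size.

\section{Hidden holes}\label{sec:holes}

In this section we determine the complexity of recognizing submodular monotone spanning tree games. The reduction is from the following problem. We are given disjoint nonempty \emph{clusters} $C_1,\dots,C_k$ with $k\ge4$ and union $Y$, vectors $a_1,\dots,a_m\in\mathbb Z^Y_+$ with $m\ge1$, and integers $\beta_1,\dots,\beta_m\ge0$. A \emph{transversal} is a set $T\subseteq Y$ with exactly one element in each cluster. It is \emph{feasible} if $a_i(T)\le\beta_i$ for all $i$.

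\begin{center}
\textit{Is there a feasible transversal?}
\end{center}

This problem is NP-hard when all numbers are $0$ or $1$. Given a 3-CNF formula, let the clusters be the literal occurrences in the clauses, and use one inequality to forbid each complementary pair. It is also NP-hard when $m=2$. Given an instance $\alpha_1,\dots,\alpha_k$ of \textsc{Partition} with even sum, let $C_j=\{y_j,y'_j\}$ and $a_1(y_j)=a_2(y'_j)=\alpha_j$. Set all other entries to zero, and let $\beta_1=\beta_2=\frac12\sum_j\alpha_j$.

Let $R$ be one more than the largest of the numbers $a_i(y)$ and $\beta_i$. Put $K_0:=0$ and, for $1\le i\le m$,
\[b_i(y):=iR+a_i(y),\qquad K_i:=k+1+ikR+\beta_i.\]
Both $b_i(y)$ and $K_i$ increase with $i$, and $b_i(y)<(m+1)R$. Let $M:=(|Y|+1)(m+1)R+K_m$. We build an undirected network with root $s_0=r$, players $Y\cup\{s_1,\dots,s_m\}$, and these edges:
\begin{itemize}
\item the edge $s_{i-1}s_i$ of weight $K_i-K_{i-1}$, for $1\le i\le m$;
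\item the edge $s_iy$ of weight $M-b_i(y)$, for $1\le i\le m$ and $y\in Y$;
\item a complete graph on $Y\cup r$, in which an edge has weight $M$ if it lies within a cluster, $M+1$ if it joins cyclically consecutive clusters, and $M+2$ otherwise.
\end{itemize}

In the graph on $Y\cup r$ formed by the edges of weight at most $M+1$, every transversal induces a chordless cycle with no edge to $r$. This is a \emph{bad hole} in the sense of \cite{KS}, and it would destroy submodularity if the vertices $s_i$ were unavailable. The vertex $s_i$ offers a cheaper tree to precisely those transversals that violate the $i$-th inequality.

For $T\subseteq Y$, let $\gamma(T)$ be the number of indices $j$ such that $T$ meets $C_j\cup C_{j+1}$, where $C_{k+1}=C_1$. This is a coverage function, so it is nondecreasing and submodular. Call $T$ \emph{full} if it meets every cluster, and define
\[h_0(T):=\begin{cases}\gamma(T)+1&\text{if $T$ is full,}\\ \gamma(T)&\text{otherwise,}\end{cases}\qquad h_i(T):=K_i-b_i(T)\quad(1\le i\le m).\]
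For a coalition $S$, let $\tau(S)$ be the largest $i$ with $s_i\in S\cup r$.

\begin{lemma}\label{lem:formula}
For every coalition $S$, with $T:=S\cap Y$, we have
\[\st(S)=M|T|+\min_{\tau(S)\le i\le m}h_i(T).\]
\end{lemma}

\begin{proof}
Call an edge \emph{long} if it has an end in $Y$. Each long edge weighs more than $M-(m+1)R$, so a tree with more than $|T|$ long edges weighs more than $M|T|+K_m$. On the other hand, the path $s_0s_1\cdots s_m$ together with the edges from $s_m$ to $T$ weighs at most $M|T|+K_m$. Hence, in an optimal tree, the only long edges are those joining the vertices of $T$ to their parents. It follows that the tree avoids $Y\setminus T$, and that its vertices outside $T$ form a path $s_0s_1\cdots s_i$ with $i\ge\tau(S)$. It remains to show that the best tree of this form weighs $M|T|+h_i(T)$.

If $i\ge1$, the path costs $K_i$, and the cheapest possible parent of every $y\in T$ is $s_i$. The total is $K_i+M|T|-b_i(T)$.

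If $i=0$, suppose that $T$ meets $q$ clusters, and that these induce $p$ components in the cycle $C_1C_2\cdots C_k$. Kruskal's algorithm on $T\cup r$ selects $|T|-q$ edges of weight $M$, then $q-p$ edges of weight $M+1$, and then $p$ edges of weight $M+2$. The total is $M|T|+q+p$. If $T$ is not full, each component is a run of consecutive clusters. A run of length $\ell$ contributes $\ell+1$ to $\gamma(T)$, so $q+p=\gamma(T)$. If $T$ is full, then $q+p=k+1=\gamma(T)+1$.
\end{proof}

\begin{lemma}\label{lem:reduction}
The game on this network is submodular if and only if there is no feasible transversal.
\end{lemma}

\begin{proof}
For $i\ge1$ and $T\subseteq Y$, we have
\begin{equation}\label{eq:hi}
h_i(T)=k+1+iR\,(k-|T|)+\beta_i-a_i(T).
\end{equation}

\noindent\emph{Case 1: there is a feasible transversal $T$.}
By \eqref{eq:hi}, every $T'\subseteq T$ and $i\ge1$ satisfy
\[h_i(T')\ge h_i(T)\ge k+1\ge h_0(T').\]
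So $\st(T')=M|T'|+h_0(T')$ by Lemma~\ref{lem:formula}. Let $A:=T\setminus C_1$ and $B:=T\setminus C_3$. As $k\ge4$, the clusters $C_1$ and $C_3$ are not consecutive. Therefore $h_0(A)=h_0(B)=h_0(A\cap B)=k$, while $h_0(A\cup B)=k+1$. This violates $(*)$.

\medskip
\noindent\emph{Case 2: there is no feasible transversal.}
Let $T$ be full. If $|T|=k$, then $a_i(T)\ge\beta_i+1$ for some $i$, and \eqref{eq:hi} gives $h_i(T)\le k$. If $|T|>k$, then $h_1(T)\le k+1-R+\beta_1\le k$. In both situations, some $i\ge1$ has $h_i(T)\le\gamma(T)$. Consequently, replacing $h_0$ by $\gamma$ does not change the minimum in Lemma~\ref{lem:formula} for any coalition.

The functions $\gamma,h_1,\dots,h_m$, evaluated at $S\cap Y$, are submodular in $S$. Each of them minus any later one is nondecreasing, because $0\le b_1\le\dots\le b_m$. Lemma~\ref{lem:min} now shows that $\st$ is submodular.
\end{proof}

\begin{theorem}\label{thm:conp}
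Deciding whether a monotone spanning tree game is submodular is coNP-complete. This remains true for undirected networks under either one of the following restrictions:
\begin{enumerate}
\item[(a)] The weights are positive integers bounded by a polynomial in $|V|$.
\item[(b)] There are two vertices $s_1,s_2$ such that every coalition $S$ has a minimum Steiner tree inside $S\cup\{r,s_1,s_2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the game fails to be submodular exactly when $\lp$ violates $(*)$ for some $A$ and $B$. Such a pair can be checked by solving four linear programs, so the problem is in coNP. Hardness follows from Lemma~\ref{lem:reduction}. The transversal instances with $0/1$ data give (a), and those with $m=2$ give (b).
\end{proof}

Under restriction (b), each value of $\st$ is found by a constant number of spanning tree computations. So the hardness of recognition does not come from the hardness of the Steiner tree problem.

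\section{Public vertices}\label{sec:public}

A Steiner tree game is the restriction of $\st$ to the subsets of a given player set $P\subseteq N$. The vertices in $N\setminus P$ are public.

In a directed network, a single public vertex can already make the relaxation inexact for a submodular game. Take the subset network of $\rho(B)=|B|$ on $\{1,2,3\}$. Add a public vertex $p$, with arcs of weight $1$ from $r$ to $p$ and from $p$ to each two-element set. Reaching $j\ge1$ of these sets through $p$ costs $1+j$, which is at least the size of their union. So the game is unchanged. Now put capacity $1$ on $rp$ and on the arcs of weight zero, and capacity $1/2$ on the arcs leaving $p$. This serves the three singletons at cost $5/2$, although their Steiner tree costs $3$.

With many public vertices, both evaluation and recognition become harder.

\begin{theorem}\label{thm:public}
The following hold for Steiner tree games, even in undirected networks with polynomially bounded integer weights whose public vertices induce a star.
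\begin{enumerate}
\item[(a)] Computing $\st(P)$, and hence finding a core allocation, is NP-hard on submodular instances.
\item[(b)] Deciding whether the game is submodular is $\Pi_2^p$-complete.
\end{enumerate}
\end{theorem}

Both parts start from a CNF formula with a set $Z$ of $n\ge1$ variables and a set $Q$ of nonempty clauses. The players are $P:=Z\cup Q$. There is a public vertex $s_1$, joined to $r$ by an edge of weight $K$. There is also a public vertex for each literal. It is joined to $s_1$ with weight $1$, to its variable with weight $M$, and to each clause containing it with weight $M+2$. A set $L$ of literals \emph{covers} the players adjacent to it. We specify $K$, $M$ and some further edges in each proof.

In both constructions, every edge at a player weighs at least $M$, and every coalition $S$ has a tree of weight less than $M(|S|+1)$. Hence, in an optimal tree for $S$, the only edges at players are those joining the members of $S$ to their parents. No two players are adjacent, so the players in this tree are exactly the members of $S$, and they are leaves.

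\begin{proof}[Proof of Theorem~\ref{thm:public}(a)]
Let $D:=n+1$, $K:=D(|P|-1)$ and $M:=(D+2)|P|+1$. Join $r$ to each variable with weight $M+D$, and to each clause with weight $M+2+D$. The star from $r$ to $S$ weighs less than $M(|S|+1)$. According to whether an optimal tree contains $s_1$, we obtain
\[\st(S)-M|S|-2|S\cap Q|=\min\{D|S|,\ K+\sigma(S)\},\]
where $\sigma(S)$ is the minimum, over all sets $L$ of literals, of $|L|$ plus $D$ times the number of uncovered players in $S$.

If $S\ne P$, then $D|S|\le K$, so the minimum is $D|S|$. Since $D\ge2$, we have $\sigma(P)\ge n$, with equality if and only if the formula is satisfiable. As $K+n=D|P|-1$, the minimum for $S=P$ is $D|P|-1$ if the formula is satisfiable, and $D|P|$ otherwise. Thus the game is a modular function whose value at $P$ has possibly been lowered by one. It is submodular in both cases, and $\st(P)$ decides satisfiability. The entries of any core allocation add up to $\st(P)$.
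\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}(b)]
Submodularity says that, for all coalitions $A,B$ and all trees containing them, there exist trees containing $A\cup B$ and $A\cap B$ of no greater total weight. So the problem is in $\Pi_2^p$.

For hardness, we use the fact that it is $\Sigma_2^p$-complete to decide, given a CNF formula and an integer $k$, whether some set of at most $k$ of its clauses is unsatisfiable \cite{Li05} (see also \cite{IPLM}). We may assume that $1\le k\le|Q|$. Let
\[D:=3|Q|+n+2k+1,\qquad K:=(n-1)D+3|Q|,\qquad M:=nD+1.\]
Join $r$ to each variable with weight $M+D$, and to each clause with weight $M+3$. Add a public vertex $s_2$, joined to $s_1$ with weight $n+2k+1$ and to every player with weight $M$. Define the modular functions
\[h_0(S):=D|S\cap Z|+3|S\cap Q|,\qquad h_1(S):=K+n+2|S\cap Q|,\qquad h_2(S):=K+n+2k+1.\]
Note that $h_2=nD<M$. So the tree that attaches $S$ to the end of the path $rs_1s_2$ weighs less than $M(|S|+1)$. An optimal tree avoids $s_1$, contains $s_1$ but not $s_2$, or contains both. Therefore
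\begin{equation}\label{eq:public}
\st(S)-M|S|=\min\{h_0(S),\ K+\sigma(S)+2|S\cap Q|,\ h_2(S)\}.
\end{equation}
Here $\sigma(S)$ is the minimum, over all sets $L$ of literals, of $|L|$ plus the number of uncovered clauses in $S$ plus $D$ times the number of uncovered variables in $S$. If $Z\subseteq S$, then $\sigma(S)\ge n$, with equality if and only if $S\cap Q$ is satisfiable.

\medskip
\noindent\emph{Case 1: every set of at most $k$ clauses is satisfiable.}
We claim that the middle term in \eqref{eq:public} can be replaced by $h_1(S)$. If $Z\not\subseteq S$, then $h_0(S)\le K$, so $h_0(S)$ is the minimum both before and after the replacement. If $Z\subseteq S$ and $|S\cap Q|\le k$, the middle term equals $h_1(S)$. If $Z\subseteq S$ and $|S\cap Q|>k$, both exceed $h_2(S)$. This proves the claim. Since $h_0-h_1$ and $h_1-h_2$ are nondecreasing, the game is submodular by Lemma~\ref{lem:min} with $\tau\equiv0$.

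\medskip
\noindent\emph{Case 2: some set of at most $k$ clauses is unsatisfiable.}
Let $F$ be an inclusion-wise minimal such set. The clauses are nonempty, so $F$ contains two distinct clauses $u,v$. For $Z\subseteq S\subseteq Z\cup F$, we have
\[h_0(S)\ge h_2(S)\ge h_1(S)+1.\]
Hence the minimum in \eqref{eq:public} equals $h_1(S)$ if $S\ne Z\cup F$, and is at least $h_1(S)+1$ if $S=Z\cup F$. As $h_1$ is modular, the coalitions $Z\cup(F\setminus\{u\})$ and $Z\cup(F\setminus\{v\})$ violate $(*)$.
\end{proof}

\end{document}
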